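# Worst-Case Accuracy of the Shannon Lower Bound for an ε-Insensitive Distortion Measure: Sharp Constants at Small and Large Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the ε-insensitive distortion measure, the Shannon lower bound is known to be accurate to $O(\varepsilon^2)$ at zero distortion for the Laplacian and Gaussian sources. We ask how far estimates of this kind can be improved. For every scalar source with finite mean and finite Fisher information $J$, we prove that the gap at zero distortion is at most $\varepsilon^2J/(2\pi^2)$, and we construct sources showing that this constant is the best possible for the class. We also determine the best coefficient of $J$ in two ranges of positive distortion $D$. For $D\le d_0\varepsilon$, where $d_0>0$ is a non-explicit absolute constant, it is $1/(2\omega^2)$. Here $\omega$ is the first zero of the characteristic function of the maximum-entropy noise. For $D\ge400\varepsilon$, it is $e^{2h}/(4\pi e^2)$, where $h$ is the entropy of that noise. At every distortion it is of order $(\varepsilon+D)^2$.

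## I. Introduction

The rate-distortion function $R(D)$ of a continuous source is seldom known explicitly, and the Shannon lower bound (SLB) $R_L(D)$ is commonly used in its place [1]. For distortion measures such as powers of a norm, the gap $R(D)-R_L(D)$ vanishes as $D\to0$ under weak assumptions [2], [3]. Kostina estimated the speed of convergence for smooth densities [4]. Marsiglietti and Kostina bounded the gap by constants for log-concave sources [5].

Watanabe [6], [7] studied the ε-insensitive loss, which ignores errors smaller than $\varepsilon$. He computed its SLB and showed that it is not attained by the Laplacian and Gaussian sources. Using an additive test channel, he bounded the gap as $D\to0$ by $(\alpha\varepsilon)^2/2+O(\varepsilon^3)$ for the Laplacian source with parameter $\alpha$, and by $\varepsilon^2/(6\sigma^2)$ for the Gaussian source with variance $\sigma^2$. In terms of the Fisher information $J$, the leading terms are $\varepsilon^2J/2$ and $\varepsilon^2J/6$.

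In this paper, we study the least number $\Gamma(D)$ such that
$$R(D)\le R_L(D)+\Gamma(D)\,J$$
for all scalar sources with finite mean and finite $J$. We first obtain two lower bounds on $\Gamma(D)$, one from sources with a faint periodic ripple and one from a Gaussian source. We then prove that the first is exact when $D/\varepsilon$ is below an absolute constant, and that the second is exact when $D\ge400\varepsilon$. In particular, $\Gamma(0)=\varepsilon^2/(2\pi^2)$. This improves the two constants of [6] by the factors $\pi^2$ and $\pi^2/3$, and it holds for every $\varepsilon>0$ and every source in the class. For the absolute-magnitude distortion measure ($\varepsilon=0$), we obtain $\Gamma(D)=D^2/\pi$. Sharpness always refers to the whole class, and a particular source may have a smaller gap.

Our upper bounds do not use an explicit test channel. We convert the dual rate-distortion problem into an eigenvalue problem on the line and examine the eigenfunction at a suitable maximum. At $D=0$, this reduces the question to the logarithmic Sobolev inequality on the circle [8], [9], which we use in a stronger cubic form due to Frank and Ivanisvili [10].

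## II. General Bounds for the ε-Insensitive Distortion Measure

### A. Rate-Distortion Function and Shannon Lower Bound

Logarithms are natural. A *source* is a density $p$ on $\mathbf R$ with $\int|x|p<\infty$ and $\sqrt p\in H^1(\mathbf R)$. Its Fisher information is $J=4\int((\sqrt p)')^2$. Such a density is bounded and has finite differential entropy $h(p)$.

Let $\varepsilon,D\ge0$ with $\varepsilon+D>0$, and let $\rho_\varepsilon(x)=\max\{|x|-\varepsilon,0\}$. For $X\sim p$,
$$R(D)=\inf\{I(X;Y):E\rho_\varepsilon(X-Y)\le D\}.$$

We recall the SLB from [6], writing $\tau$ for the reciprocal of the absolute value of the slope parameter. Let
$$g_\tau(x)=\frac{e^{-\rho_\varepsilon(x)/\tau}}{2(\varepsilon+\tau)},$$
with $g_0$ uniform on $[-\varepsilon,\varepsilon]$. Then $R_L(D)=h(p)-h(g_\tau)$, where
$$D=\frac{\tau^2}{\varepsilon+\tau},\qquad h(g_\tau)=\log\bigl(2(\varepsilon+\tau)\bigr)+\frac{\tau}{\varepsilon+\tau}.\tag{1}$$

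It is also shown in [6] that $g_\tau=l_\tau*m_\tau$. Here $l_\tau(x)=e^{-|x|/\tau}/(2\tau)$. The probability measure $m_\tau$ has density $1/(2(\varepsilon+\tau))$ on $(-\varepsilon,\varepsilon)$, and its remaining mass is divided equally between $\pm\varepsilon$. Hence the characteristic function of $g_\tau$ has the sign of $\omega^{-1}\sin\varepsilon\omega+\tau\cos\varepsilon\omega$. For $\varepsilon>0$, its first positive zero $\omega_\tau$ is given by
$$\varepsilon\omega_\tau+\arctan(\tau\omega_\tau)=\pi.\tag{2}$$

Our subject is
$$\Gamma(D)=\sup_p\frac{R(D)-R_L(D)}{J}.$$
Multiplying $\varepsilon$ and $D$ by a common factor multiplies $\Gamma$ by its square, so we may rescale freely.

### B. Dual Representation

Csiszár's duality theorem [11], stated also in [4, Th. 1], gives the following for every source and every $D>0$. There are $s\ge0$ and a function $f\ge0$ such that
$$R(D)=h(p)+\int p\log f-sD,\qquad f*e^{-s\rho_\varepsilon}\le1\ \text{ everywhere}.\tag{3}$$
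Its hypotheses hold because $E|X|<\infty$, which also makes $R(D)$ finite for all $D>0$.

Define
$$\Delta_\tau=\sup\Bigl\{\int p\log\varphi:\ \varphi\ge0,\ \varphi*g_\tau\le1\Bigr\}.$$
For finite $\tau'\le1/s$, the function $2(\varepsilon+\tau')f$ is admissible for $\Delta_{\tau'}$. With $\tau$ given by (1), we obtain
$$R(D)-R_L(D)\le\Delta_{\tau'}-\mathcal E,\qquad \mathcal E=\log\bigl(2(\varepsilon+\tau')\bigr)+sD-h(g_\tau).\tag{4}$$
If $\tau'=1/s$, the inequality $\log x\ge1-1/x$ gives
$$\mathcal E\ge\frac{\varepsilon(\tau'-\tau)^2}{\tau'(\varepsilon+\tau)(\varepsilon+\tau')}\ge0.\tag{5}$$

We will repeatedly pass from a source to an eigenfunction. Suppose that $\varphi\ge0$ is locally integrable, $c,T>0$, and
$$\int p\log\varphi-cJ/4>\lambda_0>-T.$$
Set $\varphi$ to zero outside a bounded interval and put $V=\max\{\log\varphi,-T\}$, so that $e^V\le\varphi+e^{-T}$. If the interval is large enough, monotone convergence gives $\int pV-cJ/4>\lambda_0$. The function $V+T$ is integrable and compactly supported. The variational principle therefore gives a ground state
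$$c\psi''+V\psi=\lambda\psi,\qquad\psi>0,\qquad\lambda>\lambda_0.\tag{6}$$
Here $\psi'$ is locally absolutely continuous, and $\psi$ is a decaying exponential on each side of the interval.

### C. General Lower Bounds

Let $\varepsilon>0$ and $\varphi(x)=1+a\cos\omega_\tau x$ with $0<a<1$. By the definition of $\omega_\tau$, the function $\varphi(x)g_\tau(x-y)$ is a density in $x$ for every $y$. Every channel with distortion at most $D$ therefore satisfies
$$I(X;Y)\ge E\log\frac{\varphi(X)g_\tau(X-Y)}{p(X)}\ge R_L(D)+\int p\log\varphi.$$
Take $p(x)\propto\varphi(x)e^{-x^2/2\sigma^2}$ and let $\sigma\to\infty$. Then $\int p\log\varphi$ and $J$ tend to the period averages of $\varphi\log\varphi$ and $\varphi'^2/\varphi$. These are $a^2/4+O(a^4)$ and $a^2\omega_\tau^2/2+O(a^4)$. Letting $a\to0$ gives
$$\Gamma(D)\ge\Gamma_1(D)\equiv\frac1{2\omega_\tau^2}.\tag{7}$$
For $\varepsilon=0$, we put $\Gamma_1=0$.

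Next take the Gaussian source with variance $e^{2h(g_\tau)}/(2\pi e^2)$. It has $R_L(D)=-1/2$, while $R(D)\ge0$. Hence
$$\Gamma(D)\ge\Gamma_2(D)\equiv\frac{e^{2h(g_\tau)}}{4\pi e^2}.\tag{8}$$

The negative value of the SLB is not essential here. Mix $k$ translates of this source with equal weights and let their separation tend to infinity. Then $R_L(D)\to\log k-1/2$, Fano's inequality gives $\liminf R(D)\ge\log k$, and $J$ does not increase.

### D. General Upper Bound

We show that, for $\tau>0$ and $r>1$,
$$c\ge r\tau^2\ \text{ and }\ \frac{c(r-1)}{r^2}\ge2\varepsilon(\varepsilon+\tau)\quad\Longrightarrow\quad\Delta_\tau\le\frac{cJ}4.\tag{9}$$
Suppose that the conclusion fails. For large $T$, we obtain (6) with $\lambda>e^{-T}$ and $e^V*g_\tau\le1+e^{-T}$. The function $v=\psi^r$ satisfies
$$Vv=\lambda v-\frac cr\,v''+\frac{c(r-1)}{r^2}\,\frac{v'^2}{v}.\tag{10}$$

Translate so that $F=m_\tau*v$ is maximal at $0$. For a probability measure $\mu$, write
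$$\mathrm{Ent}_\mu v=\min_{\beta>0}\int\bigl(v\log(v/\beta)-v+\beta\bigr)d\mu.$$
The chain rule gives
$$\mathrm{Ent}_{g_\tau}v=\mathrm{Ent}_{l_\tau}F+\int l_\tau(y)\,\mathrm{Ent}_{m_\tau}v(y+\cdot)\,dy.$$
With $\bar F=\int l_\tau F$, the identity $l_\tau-\tau^2l_\tau''=\delta$ yields
$$0\le\mathrm{Ent}_{l_\tau}F\le\bar F\log\frac{F(0)}{\bar F}\le F(0)-\bar F=-\tau^2\int g_\tau v''.$$
For the second term, take $\beta$ to be the maximum of $v$ on $[y-\varepsilon,y+\varepsilon]$ and use $x^2\log x^2-x^2+1\le2(1-x)^2$ on $[0,1]$. This bounds the entropy by twice the squared oscillation of $\sqrt v$ on that interval. By the Cauchy–Schwarz inequality,
$$\mathrm{Ent}_{m_\tau}v(y+\cdot)\le\varepsilon\int_{y-\varepsilon}^{y+\varepsilon}\frac{v'^2}v\le2\varepsilon(\varepsilon+\tau)\Bigl(m_\tau*\frac{v'^2}v\Bigr)(y).$$

Integrating (10) now gives $\int g_\tau Vv\ge\mathrm{Ent}_{g_\tau}v+\lambda\int g_\tau v$. Jensen's inequality gives $\int g_\tau Vv\le\mathrm{Ent}_{g_\tau}v+e^{-T}\int g_\tau v$. This contradiction proves (9).

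Taking $r=2$, we have $\Delta_\tau\le2(\varepsilon+\tau)^2J$. For $D>0$, define $\tau_1$ by $\varepsilon+\tau_1=e(\varepsilon+\tau)$ and use (4) with $\tau'=\min\{1/s,\tau_1\}$. Then $\mathcal E\ge0$ by (5) or (1), so $\Gamma(D)\le2e^2(\varepsilon+\tau)^2$. Since $D\le\tau\le D+\varepsilon$, we have proved the following.

**Theorem 1.** *For all $\varepsilon\ge0$ and $D>0$,*
$$\frac{(\varepsilon+D)^2}{24}\le\max\{\Gamma_1(D),\Gamma_2(D)\}\le\Gamma(D)\le60(\varepsilon+D)^2.$$

## III. Small Distortion

In this section $\varepsilon>0$, "periodic" means $2\pi$-periodic, and $\oint$ is the average over a period.

### A. Zero Distortion

The cubic Sobolev inequality of Frank and Ivanisvili [10] states that a periodic $H^1$ function $\psi\ge0$ with $\oint\psi^2=1$ satisfies
$$\oint(\psi-1)^2(\psi+2)\le3\oint\psi'^2.\tag{11}$$

We include a proof for completeness. Write $\psi=m+f_1+f_2$, where $m\in[0,1]$ is the mean and $f_1$ is the first harmonic. Put $a^2=\oint f_1^2$, $b^2=\oint f_2^2$ and $Q=\oint(f_2'^2-f_2^2)$. Since $a^2+b^2=1-m^2$, (11) is equivalent to
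$$\oint(f_1+f_2)^3\le3Q+(1-m)^2(1+2m).$$
The last term is at least $3a^4/4$. Fourier series give $b^2\le Q/3$ and $\sup f_2^2\le3Q/2$. As $a,b\le1$, the left side is at most
$$\frac{3a^2b}{\sqrt2}+3\sqrt2\,ab^2+b^2\sqrt{\frac{3Q}2}\le a^2\sqrt{\frac{3Q}2}+\frac{3Q}{\sqrt2}\le\frac34a^4+3Q.$$
This proves (11).

For $\varphi\ge0$, let $r>0$ solve $r^3+3r=3\varphi+1$, and put $W(\varphi)=r-1/r$. Then
$$W(\varphi)x^2\le\tfrac23(x-1)^2(x+2)+\varphi-1\qquad(x\ge0),\tag{12}$$
because the right side minus the left side is minimal, and zero, at $x=r$. We have $r>0.32$, $W'=1/r^2<10$, $W(1)=0$ and $\varphi-r^2=(r-1)^3/3$. Thus $W'-1/\varphi$ has the sign of $\varphi-1$, and
$$W(\varphi)\ge\max\{\log\varphi,-3\},\quad\text{with equality only at }\varphi=1.\tag{13}$$

We now transfer (11) to the line. We claim that if $\varphi\ge0$ has mean at most one on every interval of length $2\varepsilon$, then
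$$\int W(\varphi)\psi^2\le\frac{2\varepsilon^2}{\pi^2}\int\psi'^2\qquad\text{for all }\psi\in H^1(\mathbf R).\tag{14}$$

Rescale so that $\varepsilon=\pi$. If (14) fails, it fails for a compactly supported function. Some interval $[x_0,x_1]$ of length greater than $2\pi$ then has a Dirichlet ground state $\psi$, positive in the interior, with
$$2\psi''+W(\varphi)\psi=\lambda\psi,\qquad\lambda>0.$$
The function $y\mapsto\int_y^{y+2\pi}\psi$ has positive derivative at $x_0$ and negative derivative at $x_1-2\pi$. At its interior maximum,
$$\psi(y+2\pi)=\psi(y),\qquad\psi'(y+2\pi)\le\psi'(y).$$
Integration by parts gives
$$\int_y^{y+2\pi}\bigl(2\psi'^2-W(\varphi)\psi^2\bigr)=2\psi(y)\bigl(\psi'(y+2\pi)-\psi'(y)\bigr)-\lambda\int_y^{y+2\pi}\psi^2<0.$$
However, the restriction of $\psi$ to $[y,y+2\pi]$ extends to a periodic $H^1$ function. After normalization, (11) and (12) show that the left side is nonnegative. This proves (14).

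Taking $\psi=\sqrt p$ gives $\Delta_0\le\varepsilon^2J/(2\pi^2)$. By (4) with $\tau'=0$, we have $R(D)\le R_L(0)+\Delta_0$ for every $D>0$. The same bound holds at $D=0$. Indeed, nearly optimal joint laws are tight as $D\to0$, and both distortion and mutual information are weakly lower semicontinuous. Together with (7), this gives the following.

**Theorem 2.** *For every $\varepsilon>0$ and every density with finite mean and finite Fisher information $J$,*
$$R(0)\le R_L(0)+\frac{\varepsilon^2J}{2\pi^2}.$$
*No constant smaller than $1/(2\pi^2)$ is valid for all such densities.*

### B. Reduction to an Eigenvalue Problem

For $\tau>0$, the constraint $\varphi*g_\tau\le1$ no longer concerns a single interval. Moreover, the ripples in (7) are extremal only in the limit of zero amplitude, so continuity in $\tau$ cannot give the exact constant. We will prove that there is an absolute constant $C_0\ge1$ such that every source satisfies
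$$\Delta_\tau\le\frac{J}{2\omega_\tau^2(1+t)}+C_0t^2\qquad\text{whenever }\ \tau/\varepsilon,\ t\in[0,1/C_0].\tag{15}$$
The parameter $t$ supplies a margin that is needed in Section III-F.

Suppose that (15) fails for each $C_0=j=1,2,\dots$. We suppress the index $j$ and rescale so that $\omega_\tau=1$. Then $\varepsilon\le\pi$, $\varepsilon\to\pi$ and $\tau,t\to0$. Write $g=g_\tau$, and let $u$ be the uniform density on $[-\pi,\pi]$. We have
$$\int g(x)e^{ix}dx=0,\qquad\int|g-u|e^{|x|}dx\to0.\tag{16}$$

Apply (6) with $T=3$, $c=2/(1+t)$ and $\lambda_0=jt^2$, and put $Z=c\psi'/\psi$. Then $\varphi*g\le1$ and
$$V=\max\{\log\varphi,-3\}=\lambda-Z'-\tfrac{1+t}2Z^2,\qquad\lambda>jt^2.\tag{17}$$

We will choose a large constant $L$, then a small constant $a\in(0,1)$, and finally let $j\to\infty$. Below, $C$ denotes absolute constants and $C_L$ denotes constants depending only on $L$. The notation $o(\cdot)$ refers to $j\to\infty$ with $L$ and $a$ fixed.

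The integrals of $\varphi$ over unit intervals are at most $C$. Therefore
$$\int V\psi^2\le\int\varphi\psi^2\le\int\psi'^2+C\int\psi^2,$$
which gives $\lambda\le C$. By (17), $Z'\le C-Z^2/2$ on the whole line. If $Z^2>2C$ at some point, $Z$ would blow up within a finite distance on one side of it. Hence $Z$ is bounded by an absolute constant, and $\log\psi$ is uniformly Lipschitz.

### C. An Averaging Weight

Define
$$g_+(x)=\gamma\int_{-\infty}^xg(y)e^{iy}dy,\qquad\gamma=\frac{i}{\int g(y)\,y\sin y\,dy}.$$
By (16), $\gamma\to i$, $\int g_+=1$, $\int|g_+|e^{|x|}\le C$ and $g_+(-x)=\overline{g_+(x)}$. Thus $g_+*\overline{g_+}$ is real and even. Put
$$w=l_L*u*g*g_+*\overline{g_+}=\kappa*g=\kappa_1*u,$$
where $\kappa$ omits the factor $g$ and $\kappa_1$ omits the factor $u$.

For any kernel $\nu$ and $L\ge1$, both $|l_L*\nu-l_L\int\nu|$ and $|l_L'*\nu|$ are at most $L^{-1}l_L\int|\nu|e^{|x|}$. For large $L$, it follows that $w,\kappa,\kappa_1$ are even probability densities lying between $l_L/2$ and $2l_L$, and that $|w'|\le Cw/L$.

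Write $\langle f\rangle=\int wf$ and $\|f\|^2=\langle|f|^2\rangle$. Convolution with $\nu$ has norm at most $C\int|\nu|e^{|x|}$ on $L^1(w)$ and $L^2(w)$. Because of the factor $u$, every bounded periodic $f$ satisfies $\langle f\rangle=\oint f$ and $\int w'f=0$.

We need two further properties of $w$. First, there are kernels $K$ and $k$ such that
$$K'=w'e^{-ix},\qquad K=k*g,\qquad|K|\le Cw/L,\qquad|k|\le Cw,\tag{18}$$
and $\int Kf=0$ for bounded periodic $f$.

To construct them, write $f^\flat=fe^{-ix}$, and let $u_1$ be the primitive of $u^\flat$ supported in $[-\pi,\pi]$. Take
$$K=u_1*(l_L'*g*g_+*\overline{g_+})^\flat,\qquad k=\gamma\,u_1*(l_L*g*\overline{g_+})^\flat.$$
The identity $K=k*g$ follows by moving the derivative to $g_+$, since $(g_+')^\flat=\gamma g$. The other assertions in (18) are immediate. We have $\int K=0$ because $\int g^\flat=0$. A periodic function of mean zero has a periodic primitive $f$, and $\int Kf'=-\int w'e^{-ix}f=0$.

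Second, if $\zeta$ is real, bounded and locally absolutely continuous, and $\langle\zeta e^{ix}\rangle=0$, then
$$\|\zeta\|\le\tfrac12\|\zeta'\|+C_L\bigl(\|u*\zeta'\|+|\langle\zeta\rangle|\bigr).\tag{19}$$

To see this, put $b=u*\zeta'$, $z_0=u*\zeta$ and $z_1=u*\zeta^\flat$. On $[y-\pi,y+\pi]$, the function $\zeta(x)-b(y)(x-y)$ has equal endpoint values. Its Fourier series gives, at each $y$,
$$(u*\zeta^2)^{1/2}\le\tfrac12(u*\zeta'^2)^{1/2}+C(|b|+|z_0|+|z_1|).$$
Take norms in $L^2(\kappa_1)$. The $\kappa_1$-means of $z_0$ and $z_1$ are $\langle\zeta\rangle$ and $0$, and $|z_0'|=|z_1'|=|b|$. The Poincaré inequality $\mathrm{Var}_{l_L}f\le4L^2\int l_L|f'|^2$ [12] holds for $\kappa_1$ with constant $16L^2$. This proves (19).

### D. Choice of the Origin

Let $\chi$ be the indicator of $\{|Z|>a\}$, and let $\eta(x)=\int_{|x|}^\infty(y-|x|)w(y)dy$. Then $\eta''=w-\delta$ and $|\eta'|\le C_Lw$. The function
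$$\Phi=c\,w*\log\psi+a^{-1}\eta*\chi$$
tends to $-\infty$ at both ends of the line. Translate $\varphi$ and $\psi$ so that its maximum is at $0$, and normalize $\sup\psi=1$. The difference $\Phi-c\log\psi$ is bounded independently of $j$. Hence, on each bounded interval, $\psi$ has a positive lower bound independent of $j$.

Let $\vartheta$ be a fixed smooth function of compact support. By (6),
$$c\int((\vartheta\psi)')^2+\int(\lambda-V)\vartheta^2\psi^2=c\int\vartheta'^2\psi^2.$$
Apply (14) to $\varphi/(1+\tau/\varepsilon)$ and $\vartheta\psi$. Since $W'<10$, $\varepsilon\le\pi$ and $c\to2$, we obtain
$$\int\bigl(W(\varphi)-V+\lambda\bigr)\vartheta^2\psi^2\le2\int\vartheta'^2+o(1).$$
We can make $\int\vartheta'^2$ arbitrarily small while keeping $\vartheta=1$ on a given interval. By (13), $\lambda\to0$ and $W(\varphi)-V\to0$ in $L^1_{\rm loc}$.

The difference $W(\varphi)-V$ vanishes only at $\varphi=1$ and exceeds $V^2$ for large $\varphi$. Thus $V\to0$ in $L^2_{\rm loc}$, and $\psi''\to0$ in $L^1_{\rm loc}$. As $0<\psi\le1$, this forces $\psi'$, and hence $Z$, to tend to zero locally uniformly. The bounds $V^2\le9+\varphi$ and $|Z|\le C$ control the tails, so
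$$\lambda\to0,\qquad\|V\|\to0,\qquad\|Z\|\to0.\tag{20}$$

In particular, $\chi$ vanishes near $0$ for large $j$, and $\Phi$ is $C^2$ there. The conditions $\Phi'(0)=0$ and $\Phi''(0)\le0$ give
$$|\langle Z\rangle|\le C_L\langle\chi\rangle/a,\qquad\langle Z'\rangle\le-\langle\chi\rangle/a.\tag{21}$$

### E. Fourth-Order Expansion

The first harmonic of $Z$ has no effect at second order. As in the study of degenerate stability of Sobolev inequalities [13], we expand to fourth order in that direction.

Let $A\sin\theta$, with $A\ge0$ and $\theta=x+\text{const}$, be the projection of $Z$ onto the span of $\cos x$ and $\sin x$ in $L^2(w)$. By (20), $A\to0$. Define
$$Z_*=A\sin\theta+\tfrac16A^2\sin2\theta,\qquad\zeta=Z-Z_*,\qquad F=-Z_*'-\tfrac12Z_*^2.$$
Then $\langle\zeta e^{ix}\rangle=0$, $\langle\zeta\rangle=\langle Z\rangle$ and $\langle\zeta'\rangle=\langle Z'\rangle$. Explicitly,
$$F=-A\cos\theta-\frac{A^2}4-\frac{A^2}{12}\cos2\theta-\frac{A^3}{12}(\cos\theta-\cos3\theta)-\frac{A^4}{144}(1-\cos4\theta).$$
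In the cumulant expansion of $\log\oint e^F$, the terms in $A^2$ cancel. The first four cumulants contribute $-\frac1{144}$, $\frac1{24}+\frac1{576}$, $-\frac1{96}$ and $-\frac1{64}$ to the coefficient of $A^4$. Hence
$$\langle e^F\rangle=1+\frac{A^4}{96}+O(A^5),\qquad F'-Z_*=O(A^3).\tag{22}$$

Put $U=V-F$ and $\Psi=\varphi-e^F(1+U)$. By (17),
$$U=\lambda-\tfrac t2Z_*^2-\zeta'-(1+t)\bigl(Z_*\zeta+\tfrac12\zeta^2\bigr).\tag{23}$$
Once $|F|\le1/2$, we have
$$\Psi\ge e^FU^2/5.\tag{24}$$
Where $V=\log\varphi$, this follows from $e^U\ge1+U+U^2/5$ for $U\ge-7/2$. Elsewhere $U\in[-7/2,-5/2]$, and then $1+U+U^2/5\le0$.

Let $\sigma=1-g*\varphi\ge0$ and $S=\int\kappa\sigma=1-\langle\varphi\rangle$. We measure all errors by
$$N^2=A^4+\lambda+S+\langle\Psi\rangle+\|\zeta\|^2>0.$$
Since $S+\langle\Psi\rangle=1-\langle e^F(1+U)\rangle$, (20) gives $N\to0$. By (17), $t=o(N)$. By (24), $\|U\|^2\le(5+o(1))\langle\Psi\rangle$.

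Equation (23) can be rewritten as
$$\zeta'=(1-\varphi)+Q_0+Q_1+Q_2,\tag{25}$$
where
$$Q_0=e^F-1+\lambda-\tfrac t2Z_*^2,\qquad Q_1=(e^F-1)U-(1+t)Z_*\zeta,\qquad Q_2=\Psi-\tfrac{1+t}2\zeta^2.$$
Here $Q_0$ is periodic, $\|Q_1\|\le CAN$ and $\langle|Q_2|\rangle\le N^2$.

We first show that the mean of $Q_1$ is small compared with $N^2$. Substituting (23), integrating by parts and using (22), we get
$$\begin{aligned}\langle Q_1\rangle&=-\langle(e^F-1)\zeta'\rangle-\langle e^FZ_*\zeta\rangle+o(N^2)\\&=\int w'(e^F-1)\zeta+\langle e^F(F'-Z_*)\zeta\rangle+o(N^2)\\&=\int w'(e^F-1)\zeta+o(N^2).\end{aligned}$$
Now $e^F-1=-A\cos\theta+O(A^2)$, and the remainder contributes at most $CN^2/L$. By (18) and (25), the main term is bounded by
$$A\Bigl|\int K\zeta'\Bigr|=A\Bigl|\int k\sigma+\int K(Q_1+Q_2)\Bigr|\le CAN^2+\frac{CA^2N}L.$$
Thus $|\langle Q_1\rangle|\le(C/L+o(1))N^2$. Fix $L$ so that this $C/L$ is at most $1/200$. Averaging (25) and using (21) and (22) gives
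$$\frac{A^4}{96}+\lambda+S+\langle\Psi\rangle-\frac{\|\zeta\|^2}2+\frac{\langle\chi\rangle}a\le\Bigl(\frac1{200}+o(1)\Bigr)N^2.\tag{26}$$
In particular, $\langle\chi\rangle\le aN^2$ for large $j$. By (21), $\langle\zeta\rangle=o(N)$.

It remains to control $\|\zeta\|$. For large $j$, we have $\zeta^4\le4a^2\zeta^2+C\chi$, so $\|\zeta^2\|^2\le CaN^2$. Then (23) gives
$$\|\zeta'\|\le\sqrt{5\langle\Psi\rangle}+C\sqrt a\,N.\tag{27}$$
Using (25), split $b=u*\zeta'$ as $b_1+b_2$, where
$$b_1=(u-g)*\zeta'+g*Q_0+g*Q_1,\qquad b_2=\sigma+g*Q_2.$$
We have $\langle|b_2|\rangle\le CN^2$. Since both $g$ and $u$ annihilate $\cos\theta$,
$$g*Q_0=\oint Q_0+(g-u)*(Q_0+A\cos\theta)=o(N)$$
uniformly. Together with (16), (27) and $\|Q_1\|\le CAN$, this gives $\|b_1\|=o(N)$.

Where $|b|\le a$, we use $b^2\le b_1^2+2a|b_2|$. Where $|b|>a$, the identity $b(x)=(Z(x+\pi)-Z(x-\pi))/(2\pi)$ gives $b^2\le C(\chi(x+\pi)+\chi(x-\pi))$. Hence $\|b\|^2\le CaN^2$ for large $j$. By (19) and (27),
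$$\|\zeta\|^2\le\tfrac54\langle\Psi\rangle+C_L\sqrt a\,N^2.$$
It follows that
$$\langle\Psi\rangle-\tfrac12\|\zeta\|^2\ge\tfrac16\bigl(\langle\Psi\rangle+\|\zeta\|^2\bigr)-C_L\sqrt a\,N^2.$$
Substituting this into (26) and dividing by $N^2$ yields
$$\frac1{96}\le\frac1{200}+C_L\sqrt a+o(1).$$
This is false for sufficiently small $a$, which proves (15).

### F. From Slope to Distortion

Rescale so that $\varepsilon=1$, and put $k(\tau)=1/(2\omega_\tau^2)$. By (2), $k\ge1/(2\pi^2)$ and
$$0<k'(\tau)=\frac1{\omega_\tau^2(1+\tau+\tau^2\omega_\tau^2)}<1.$$
Taking $t=C_0^{-1}\min\{1,J/(8\pi^2)\}$ in (15), we find an absolute constant $\tau_0\in(0,1/C_0]$ such that
$$\Delta_{\tau'}\le k(\tau')J-\tau_0\min\{J,J^2\}\qquad(\tau'\le\tau_0).$$

Let $D>0$ correspond to $\tau\le\tau_0/8$. Use (4) with $\tau'=\min\{1/s,\tau_0\}$, and put $x=|\tau'-\tau|\le\tau_0$. We have $\mathcal E\ge x^2/(4\tau_0)$. If $\tau'=1/s$, this follows from (5). Otherwise $\mathcal E\ge\log(1+\tau_0)-2\tau\ge\tau_0/4$. Therefore
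$$R(D)-R_L(D)-k(\tau)J\le xJ-\frac{x^2}{4\tau_0}-\tau_0\min\{J,J^2\}\le0,$$
because $xJ-x^2/(4\tau_0)$ is at most both $\tau_0J$ and $\tau_0J^2$. Combining this with (7) and Theorem 2, we obtain the following.

**Theorem 3.** *There is an absolute constant $d_0>0$ such that, for all $\varepsilon>0$ and $0\le D\le d_0\varepsilon$,*
$$\Gamma(D)=\frac1{2\omega_\tau^2},$$
*where $\tau$ and $\omega_\tau$ are given by (1) and (2).*

## IV. Large Distortion

Let $D\ge400\varepsilon$ and $D>0$. Rescale so that $e^{h(g_\tau)}=e\sqrt{2\pi}$, that is, $\Gamma_2(D)=1/2$. Put $D_0=\sqrt{\pi/2}=1.2533\ldots$ and $y=\varepsilon/(\varepsilon+\tau)$. By (1),
$$D_0=(\varepsilon+\tau)e^{-y},\qquad D=(\varepsilon+\tau)(1-y)^2.$$
Since $(1-y)^2\le e^{-y}\le1-y+y^2$, we have $D\le D_0\le D+\varepsilon$. Hence $\varepsilon<0.0032$ and $D>1.25$. We prove $R(D)\le R_L(D)+J/2$ by distinguishing two ranges of the slope $s$ in (3).

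### A. Large Slope

If $s\ge0.71$, then (9) applies to $\tau'=1/s$ with $c=2$ and $r=1.008$. Thus $\Delta_{\tau'}\le J/2$, and (4) and (5) give the claim.

### B. Small Slope

For $s\le0.71$, it suffices to prove
$$\int p\log f-\frac J2\le1.25\,s-\log(2eD_0).\tag{28}$$
We use only $f*e^{-s|\cdot|}\le1$, which follows from (3). The case $s=0$ is a form of Stam's inequality [14]. It also follows by letting $s\downarrow0$, so we assume $s>0$.

Take any $\lambda_0$ below the left side of (28), and apply (6) to $f$ with $c=2$ and large $T$. Translate and normalize so that $\max\psi=\psi(0)=1$. Then $Z=2\psi'/\psi$ is bounded, $Z(0)=0$, and $V-\lambda=-Z'-Z^2/2$.

Let $M(q)=e^{q^2/2}\int_q^\infty e^{-y^2/2}dy$ be the Mills ratio, which is decreasing. Choose $q_0\in(0,1]$ and $\beta\in[0,1]$ with $M(1)+2\beta\le M(q_0)$. Define the functions
$$q=\sqrt{q_0^2-4\log\psi},\qquad n=e^{-q^2/2},\qquad B=\int_q^\infty ye^{-y^2/2}\mathbf 1_{[1,2]}(y)\,dy\le n,$$
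and put
$$H=e^{-sx}\bigl\{(q+Z+M(q))\,n+s\beta B\bigr\},\qquad\mu=sM(q_0)+s^2(\tfrac12+\beta).$$

Write $\chi=\mathbf 1_{[1,2]}(q)$. Differentiation in $x$ gives $n'=Zn$, $((q+M(q))n)'=qZn$ and $B'=\chi Zn$ almost everywhere. Therefore
$$\begin{aligned}&\mu+\frac{q^2}2+V-\lambda+\frac{e^{sx}H'}n\\&\quad=\mu+\frac{(q+Z)^2}2-s(1-\beta\chi)(q+Z)-s\bigl(M(q)+\beta\chi q\bigr)-s^2\beta\frac Bn\\&\quad\ge\mu-\frac{s^2}2-sM(q_0)-s^2\beta=0.\end{aligned}$$
The tangent to the exponential at $1-\mu-q^2/2$ now gives
$$e^{V-\lambda}\ge e^{1-\mu}\,n\Bigl(\mu+\frac{q^2}2+V-\lambda\Bigr)\ge-e^{1-\mu}e^{sx}H'.$$
Multiply by $e^{-sx}$ and integrate over $x>0$, noting that $H\to0$. The reflected argument applies to $x<0$, so
$$1+\frac{2e^{-T}}s\ge\int e^{-s|x|}e^Vdx\ge2e^{\lambda+1-\mu}H(0),$$
where
$$H(0)=D_0-\int_0^{q_0}y^2e^{-y^2/2}dy+s\beta\,(e^{-1/2}-e^{-2}).$$
Since $T$ is arbitrarily large and $\lambda>\lambda_0$, (28) follows once
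$$\mu-\log\bigl(H(0)/D_0\bigr)\le1.25\,s.\tag{29}$$

For $0.2\le s\le0.71$, take $q_0=0.65$ and $\beta=0$. Then $M(q_0)<0.799$ and $-\log(H(0)/D_0)<0.067$. The convex function $0.799+s/2+0.067/s$ is below $1.249$ at both endpoints, which gives (29).

For $0<s\le0.2$, take $q_0=s$ and $\beta=0.1$. This is allowed because $M(1)<0.66$ and $M(0.2)>1.07$. From $M(s)=\int_0^\infty e^{-sy-y^2/2}dy$, we get
$$M(s)\le D_0-s+D_0s^2/2\le D_0-0.8s,$$
so $\mu\le sD_0$. Also,
$$H(0)\ge D_0-s^3/3+0.047s\ge D_0e^{0.02s}.$$
Since $D_0-0.02<1.25$, (29) holds again. Together with (8), this proves the following.

**Theorem 4.** *For $\varepsilon\ge0$ and $D>0$ with $D\ge400\varepsilon$,*
$$\Gamma(D)=\frac{e^{2h(g_\tau)}}{4\pi e^2}.$$
*In particular, under the absolute-magnitude distortion measure, every density with finite mean and finite Fisher information satisfies $R(D)\le R_L(D)+D^2J/\pi$ for all $D>0$. The constant $1/\pi$ is the best possible.*

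## V. Numerical Evaluation

The examples in [6] have $\varepsilon=0.1$ and unit variance. For the Laplacian source, Theorem 2 bounds the gap at $D=0$ by $1.02\times10^{-3}$ nats, while the leading term of the bound in [6] is $10^{-2}$. For the Gaussian source, the corresponding values are $5.07\times10^{-4}$ and $1.67\times10^{-3}$.

The table compares the two lower bounds on $\Gamma$.

| $\tau/\varepsilon$ | $D/\varepsilon$ | $\Gamma_1/\varepsilon^2$ | $\Gamma_2/\varepsilon^2$ |
|---|---|---|---|
| 0 | 0 | 0.0507 | 0.0431 |
| 0.05 | 0.0024 | 0.0558 | 0.0522 |
| 0.1 | 0.0091 | 0.0610 | 0.0625 |
| 1 | 0.5 | 0.1215 | 0.4684 |

Their crossing shows that the restriction to small distortion in Theorem 3 is necessary. By (2), $\omega_\tau\ge\pi/(\varepsilon+\tau)$, so
$$\Gamma_2/\Gamma_1\ge2\pi e^{-2\varepsilon/(\varepsilon+\tau)}.$$
This exceeds one for $\tau\ge0.09\varepsilon$. Hence the formula of Theorem 3 fails for every $D\ge0.0075\varepsilon$.

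## VI. Conclusion

For scalar sources with finite mean and finite Fisher information, we have determined the largest possible gap to the SLB per unit of Fisher information at both ends of the distortion range. At small distortion, it is approached by a faint ripple at the lowest frequency that the maximum-entropy noise cannot pass. At large distortion, it is attained by a Gaussian source.

The constant $d_0$ comes from a compactness argument, and we have no numerical lower bound for it. For $d_0\varepsilon<D<400\varepsilon$, we have determined $\Gamma(D)$ only up to an absolute factor. Whether $\Gamma=\max\{\Gamma_1,\Gamma_2\}$ throughout that range remains open, as do the best constants for vector sources.
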